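# Causal Direction from Paired Convergence Rates: Identifiability of Noisy Linear Models in High Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $Y=AX+\varepsilon$, where the covariance of $X$ is oriented at random, independently of the mechanism. This is the model of the trace method. Its direction was known to be identifiable without noise, or with orthogonal $A$ and white noise. We settle the general noisy case, for bounded models whose signal occupies a fixed fraction of the $d$ dimensions. Like Tamim, we consider a predictor in each direction and compare convergence speeds, but we do so component by component. The reverse rate has a linear, constant-variance regression on the forward rate (Lemmas 4.1 and 4.2). The opposite regression can have this form only for special spectra (Lemma 4.3). Apart from scaled isometries, the direction is therefore identifiable for every mechanism and noise covariance, unless the two spectra are matched inverse Marchenko–Pastur laws. Every such pair admits models on which all methods fail. When one explicit scalar is nonzero, $M\gg\sqrt d$ samples suffice, and this order is optimal.

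## 1 Introduction

Suppose two vectors are correlated and one causes the other. They might be rainfall and soil moisture at thousands of sites, or the activity of two brain regions. If they are jointly Gaussian, a linear model with independent noise fits perfectly in both directions. Residual tests cannot choose between them.

Janzing, Hoyer and Schölkopf [1] proposed using the dimension itself. If nature chooses the cause and the mechanism separately, the principal axes of the cause should be in generic position relative to the mechanism. For this to identify the direction, the reverse model must fail to be generic. They proved that it fails in two special cases and left general noise to experiments. Later work [2, 3] did not close this gap.

We close it with a spectral score that can be interpreted through the idea of Tamim [4] that causal direction can be read from how two training runs converge.

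> **The Central Idea.** Fit $Y$ from $X$, and $X$ from $Y$, by gradient descent from zero. The runs start with the same gradient, up to transposition. Each component of that gradient decays at a rate $x$ in one run and at a rate $y$ in the other. If $X$ is the cause, then $y$ has linear conditional mean and constant conditional variance given $x$.

### 1.1 Contributions

1. **Asymmetry under arbitrary noise** (Theorem 4.4). A score computed from the two runs is of order $1/d$ in the causal direction and has an explicit lower bound in the other.
2. **The exact exceptional spectra** (Theorem 5.1).
3. **Sample complexity** (Theorems 5.2 and 5.4). Sublinearly many samples suffice, without sparsity. Generically the optimal order is $\sqrt d$.
4. **Causal order** in graphs with vector-valued nodes (Corollary 5.5).

### 1.2 Organization

§2 reviews earlier work and §3 defines the score. §4 proves the asymmetry, and §5 derives its consequences. §§6–8 give examples, the algorithm and a comparison. §9 states the limitations.

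## 2 Background and Related Work

### 2.1 The Trace Method

The trace method tests whether $\operatorname{tr}(A\Sigma_XA^\top)\approx\operatorname{tr}(AA^\top)\operatorname{tr}(\Sigma_X)/\dim X$. In [1], the reverse model is shown to violate this when there is no noise, and when $A$ is orthogonal and the noise is white.

Zscheischler, Janzing and Zhang [2] use free probability to treat noise-free models with sample size proportional to dimension. They suggest that the approach remains valid with noise, and outline a remedy for that case which assumes sparsity. Jambulapati et al. [3] sharpen concentration in the causal direction and study a ridge estimator under noise. They leave finite-sample guarantees open. Entner and Hoyer [5] apply the method to several groups of variables.

### 2.2 Characterizations by Independence and Regression

Under a Wishart prior on the precision matrix, marginal and conditional parameters are independent in both directions. Geiger and Heckerman [6] and Massam and Wesołowski [7] characterize matrix laws by such exact independences. Szpojankowski [8] proves a related theorem for free variables. These results suggest our exceptional family, but they do not give a test that works on a single covariance matrix.

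Bożejko and Bryc [9, Theorem 3.2(i)] characterize the semicircle law by linear regression and constant conditional variance given a free sum. Lemma 4.3 is a quantitative relative of their theorem, for a pair that is not assumed to come from a free sum.

### 2.3 Training Speed and the Position of This Work

Bengio et al. [10] use adaptation speed after a distribution shift. Tamim [4] compares two convergence times on the same data, for nonlinear scalar mechanisms, and excludes linear Gaussian models. We borrow the suggestion to look at convergence and use none of the theorems of [4]. Janzing and Schölkopf [11] use spectral measures weighted by regression coefficients to detect confounding. Our new object is the *joint* law of the forward and reverse rates.

## 3 The Paired-Rate Framework

### 3.1 Why Neither the Race nor the Trace Suffices

If $Y$ is an anisotropic $X$ plus white noise, the anticausal regression is the better conditioned one. So we cannot simply choose the faster run. The trace condition also fails: §6 gives an identifiable model in which it holds exactly in both directions.

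### 3.2 Notation

Let $X\in\mathbb R^n$ and $Y\in\mathbb R^m$ be centered. Put $d=n+m$ and $\tau=\operatorname{tr}/d$. Write $\|\cdot\|$ for the operator norm and

$$\Sigma=\begin{pmatrix}T&C\\C^\top&S\end{pmatrix}$$

for the joint covariance. Set

$$c=\tau(CC^\top),\quad p=\tau(T^2),\quad q=\tau(S^2),\quad \alpha=c/p,\quad\beta=c/q,\quad\rho=\sqrt{\alpha\beta}.$$

The number $\rho$ is the classical RV coefficient. Cauchy–Schwarz, applied to $X^\top X'$ and $Y^\top Y'$ for an independent copy $(X',Y')$, gives $\rho\le1$. Equality holds only when $Y$ is a scaled isometric image of $X$. Applying the same inequality to $\Sigma-\lambda I$ gives

$$\lambda I\preceq\Sigma\preceq\lambda' I\quad\Longrightarrow\quad\rho\le(1-\lambda/\lambda')^2.\tag{1}$$

The *weighted spectrum* of $T$ gives each eigenvalue a probability proportional to its square. Its moments are $a_i=\tau(T^{i+2})/p$. With $\Phi(s)=\sum_{i\ge0}a_is^i$, its free cumulants $\kappa_k(T)$ are defined by

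$$\Phi(s)=1+\sum_{k\ge1}\kappa_k(T)\,(s\Phi(s))^k.\tag{2}$$

Define $\kappa_k(S)$ in the same way. Here $\kappa_2$ is the variance and $\kappa_3$ is the third central moment. The free cumulants of order at least three all vanish exactly for semicircle laws and point masses.

### 3.3 The Rate Score

Run gradient descent from $W=0$, with step size $\eta$, on $\frac12\mathbb E\|Y-WX\|^2$. Do the same on the reverse loss. The gradients after $k$ and $l$ steps are

$$G_k=-C^\top(I-\eta T)^k,\qquad G'_l=-C(I-\eta S)^l.$$

Let $(x_i,v_i)$ and $(y_j,v'_j)$ be orthonormal eigensystems of $T$ and $S$. Each forward step multiplies the component $v_i^\top Cv'_j$ by $1-\eta x_i$. Each reverse step multiplies it by $1-\eta y_j$.

Let the *rate pair* $(x,y)$ equal $(x_i,y_j)$ with probability proportional to $(v_i^\top Cv'_j)^2$. The symbols $\mathsf E$ and $\operatorname{Cov}$ refer to this law. Thus

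$$\mathsf E[x^iy^j]=\frac{\tau(T^iCS^jC^\top)}{c},\qquad \mathsf E[(1-\eta x)^k(1-\eta y)^l]=\frac{\tau(G_kG'_l)}{c}.\tag{3}$$

In particular, $K$ steps of each run determine all moments of degree at most $K$.

**Definition 3.1 (Rate Score).** Put $e=y-\alpha x$ and $u=x-\beta y$. For $K\ge2$, let $\Delta_K(X\to Y)$ be the largest of

$$|\mathsf Ex^i-a_i|\ \ (i\le K),\qquad|\operatorname{Cov}(x^i,e)|\ \ (i\le K-1),\qquad|\operatorname{Cov}(x^i,e^2)|\ \ (i\le K-2).$$

Define $\Delta_K(Y\to X)$ symmetrically, using $y$, $u$ and the weighted spectrum of $S$. The direction with the smaller score is declared causal.

## 4 Rate Asymmetry

### 4.1 Intuition First

For scalar linear models, the Gaussian is the one law that allows independent noise in both directions. The rate pair turns our matrix problem into a scalar problem of that kind. The semicircle law takes the place of the Gaussian.

### 4.2 Formal Setup

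Let $Y=AX+\varepsilon$, where $\varepsilon$ is uncorrelated with $X$ and has covariance $N\succeq0$. Then $C=TA^\top$ and $S=ATA^\top+N$. Fix $L\ge1$.

**A1 (Independent mechanism).** $T=UDU^\top$, where $D$ is diagonal and $U$ is Haar orthogonal and independent of $(D,A,N)$.

**A2 (Scale).** $\|D\|,\|A\|,\|N\|\le L$, and $\|D\|_F^2,\|A\|_F^2\ge d/L$.

The matrices may be singular, and $A$ and $N$ may be related in any way. We condition on $(D,A,N)$. All $O$ and $O_P$ bounds are uniform over models, for fixed $L$ and fixed degrees.

**Concentration.** A 1-Lipschitz function on $SO(n)$, in the Frobenius metric, has sub-Gaussian fluctuations of order $n^{-1/2}$ [12, Theorem 5.2.7]. We may take $U\in SO(n)$, since changing the sign of a column leaves $T$ unchanged. The trace of a fixed product of $T,A,A^\top,N$ is $O(\sqrt d)$-Lipschitz in $U$, and A2 gives $n\ge d/L^3$. Such a trace is therefore within $O_P(1)$ of its mean.

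The mean of $c$ is $\|D\|_F^2\|A\|_F^2/(nd)\ge L^{-2}$. We work on the event $c\ge1/(2L^2)$, whose probability tends to one. Since $c^2\le pq$, each of $c,p,q,\alpha,\beta$ is then bounded above and away from zero.

**Series.** For formal power series in $t$, write $F\approx F'$ if each fixed coefficient differs by $O_P(1/d)$. Each fixed coefficient of every series below is $O(1)$. Hence $\approx$ respects sums, products, and division by a series with constant term 1.

Put $H_i=\mathsf E[x^i/(1-ty)]$ and $g=tH_0=t+O(t^2)$. For polynomials $f,f'$ in $(x,y)$, define

$$\langle f\rangle=\frac1{H_0}\,\mathsf E\frac f{1-ty},\qquad\langle f;f'\rangle=\langle ff'\rangle-\langle f\rangle\langle f'\rangle.$$

We have $\mathsf Ef=H_0(\langle f\rangle-t\langle fy\rangle)$ and $1=H_0(1-t\langle y\rangle)$. Together these give

$$\langle f\rangle-\mathsf Ef=g\,\langle f;y\rangle.\tag{4}$$

### 4.3 The Three Lemmas

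**Lemma 4.1 (Rate Coupling).** *For every $i\ge0$,*

$$H_i(1+\alpha tH_1)\approx H_0(a_i+\alpha tH_{i+1}).\tag{5}$$

*Why this matters.* This constraint involves neither $A$ nor $N$ explicitly. Its proof is the standard Schwinger–Dyson argument for Haar measure.

*Proof.* Put $J_j=A^\top S^jA$, $k_{ij}=\operatorname{tr}(T^iJ_j)/n$ and $\theta_i=\operatorname{tr}(T^i)/n$. Let $\Omega=E_{ab}-E_{ba}$, where the $E_{ab}$ are matrix units. Replacing $U$ by $\exp(s\Omega)U$ preserves its law. At $s=0$, the derivatives of $T^i$ and $J_j$ are

$$[\Omega,T^i]\qquad\text{and}\qquad\sum_{r+r'=j-1}J_r[\Omega,T]J_{r'}.$$

The derivative of $(T^iJ_j)_{ab}$ has mean zero. Sum over $a,b$, using

$$\sum_{a,b}(P\Omega Q)_{ab}=\operatorname{tr}P\operatorname{tr}Q-\operatorname{tr}(PQ^\top),$$

and divide by $n^2$. The terms $\operatorname{tr}(PQ^\top)$ contribute $O(1/n)$, so

$$\mathbb E_U\Big[k_{ij}-\theta_ik_{0j}+\sum_{r+r'=j-1}(k_{ir}k_{1r'}-k_{i+1,r}k_{0r'})\Big]=O(1/d).$$

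Concentration removes the expectation. With $k_i=\sum_jk_{ij}t^j$, we obtain

$$k_i\approx\frac{k_0}{1+tk_1}(\theta_i+tk_{i+1}).$$

The first factor does not depend on $i$. Hence

$$k_{i+2}(\theta_2+tk_3)\approx k_2(\theta_{i+2}+tk_{i+3}).$$

By (3) and $C=TA^\top$, we have $k_{i+2}=(dc/n)H_i$. Also $\theta_{i+2}=(dp/n)a_i$. Substituting gives (5). ∎

**Lemma 4.2 (Forward Regression).** *For every $i$, $\langle x^i;e\rangle\approx0$. Moreover, $\Delta_K(X\to Y)=O_P(1/d)$.*

*Why this matters.* The true direction passes the test whatever the noise is.

*Proof.* The constant term of (5) gives $\mathsf Ex^i\approx a_i$. Dividing (5) by $H_0$ gives

$$\langle x^i\rangle-a_i\approx\alpha g\langle x^i;x\rangle.$$

Comparison with (4) yields $\langle x^i;e\rangle\approx0$.

Write $f^\circ=f-\mathsf Ef$. The first two coefficients of $\langle x^i;e\rangle$ show that

$$\operatorname{Cov}(x^i,e)\approx0,\qquad\mathsf E[(x^i)^\circ e^\circ y^\circ]\approx0.$$

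Substitute $y^\circ=e^\circ+\alpha x^\circ$ in the second relation. The term containing $\alpha x^\circ$ is a covariance of $e$ with a polynomial in $x$, so it is negligible by the first relation. Thus $\operatorname{Cov}(x^i,(e^\circ)^2)\approx0$. Using the first relation again gives $\operatorname{Cov}(x^i,e^2)\approx0$. ∎

**Lemma 4.3 (Reverse Rigidity).** *Let $\Delta=\Delta_K(Y\to X)$. Each of the following is $O(\Delta)+O_P(1/d)$:*

$$\alpha^{k-1}\kappa_k(T)-\beta\kappa_k(S)\quad(2\le k\le K),\qquad(1-\rho^2)\kappa_k(T)\quad(3\le k\le K).$$

*Why this matters.* The wrong direction can pass only if both spectra have a prescribed shape.

*Proof.* *Step 1 (Forward rate).* Put $w=\alpha g/(1+\alpha tH_1)$. Equation (5) becomes

$$\alpha tH_i\approx w(a_i+\alpha tH_{i+1}).$$

Iterating gives $\alpha tH_i\approx\sum_{l\ge0}a_{i+l}w^{l+1}$. Each coefficient needs only finitely many iterations, because $w$ has no constant term. The cases $i=0$ and $i=1$ read

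$$\alpha g\approx w\Phi(w),\qquad\alpha g\langle x\rangle\approx\Phi(w)-1.$$

By (2), $\langle x\rangle\approx\sum_{k\ge1}\kappa_k(T)(\alpha g)^{k-1}$. Lemma 4.2 and (4) now give

$$\alpha\langle x;x\rangle\approx\langle x;y\rangle\approx\sum_{k\ge2}\alpha^{k-1}\kappa_k(T)\,g^{k-2}.\tag{6}$$

*Step 2 (Reverse rate).* Write $F\equiv F'$ if the coefficients through degree $K-2$ agree within $O(\Delta)+O_P(1/d)$. Since $g=t+O(t^2)$, it does not matter whether we expand in $t$ or in $g$.

The series $H_0$ is the moment series of $y$, and $g\langle y\rangle=H_0-1$. The definition of free cumulants gives $\langle y\rangle=\sum_{k\ge1}\kappa_k(y)g^{k-1}$, where $\kappa_k(y)$ refers to the law of $y$. The first $K$ moments of $y$ are within $\Delta$ of those of the weighted spectrum of $S$. Hence, by (4),

$$\langle y;y\rangle\equiv\sum_{k\ge2}\kappa_k(S)\,g^{k-2}.\tag{7}$$

*Step 3 (Comparison).* For any polynomial $f$,

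$$H_0(\langle f\rangle-\mathsf Ef)=\sum_jt^j\operatorname{Cov}(f,y^j).$$

These coefficients are at most $\Delta$ in absolute value for $f=u$ and $j\le K-1$, and for $f=u^2$ and $j\le K-2$. With (4), this yields

$$\langle u;y\rangle\equiv0,\qquad\langle u;u\rangle\equiv\operatorname{Cov}(u,u).$$

The first relation says $\langle x;y\rangle\equiv\beta\langle y;y\rangle$. Comparing (6) with (7) proves the first claim. Next,

$$\langle u;u\rangle=\langle x;x\rangle-\beta\langle x;y\rangle-\beta\langle u;y\rangle\equiv(1-\alpha\beta)\langle x;x\rangle.$$

The nonconstant coefficients on the right, through degree $K-2$, are therefore within the stated error of zero. By (6), this is the second claim. ∎

### 4.4 The Rate Asymmetry Theorem

Define the gap

$$\Gamma_K=\Big|\frac{\kappa_2(T)}p-\frac{\kappa_2(S)}q\Big|+(1-\rho^2)\sum_{k=3}^K\big(|\kappa_k(T)|+|\kappa_k(S)|\big).$$

**Theorem 4.4 (Rate Asymmetry).** *Under A1–A2, for each $K\ge2$ there is $\gamma=\gamma(K,L)>0$ such that*

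$$\Delta_K(X\to Y)=O_P(1/d),\qquad\Delta_K(Y\to X)\ge\gamma\,\Gamma_K-O_P(1/d).$$

*Proof.* The first claim is Lemma 4.2. For $k=2$, the first expression in Lemma 4.3 equals $c(\kappa_2(T)/p-\kappa_2(S)/q)$. For $k\ge3$, that lemma bounds $(1-\rho^2)\kappa_k(T)$, and hence also $(1-\rho^2)\kappa_k(S)$. Summing gives $\Gamma_K\le O(\Delta_K(Y\to X))+O_P(1/d)$. ∎

### 4.5 Boundary Conditions

Three obstructions apply to every method.

1. **Isometries.** If $Y=OX$ for an independent Haar matrix $O$, then $\rho=1$ and A1 holds in both directions.
2. **Matched inverse Marchenko–Pastur spectra** (Theorem 5.1).
3. **Sample size $o(\sqrt d)$** (Theorem 5.4).

## 5 Mathematical Proofs: The Supporting Theorems

### 5.1 The Exact Exceptional Spectra

The inverse Marchenko–Pastur law with scale $\sigma>0$ and ratio $\zeta\in(0,1)$ has density

$$\frac{1-\zeta}{2\pi\zeta x^2}\sqrt{(x_+-x)(x-x_-)}\quad\text{on }[x_-,x_+],\qquad x_\pm=\frac{\sigma}{(1\mp\sqrt\zeta)^2}.\tag{8}$$

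For $\zeta=0$ it is the point mass at $\sigma$.

Let $n/d\to\pi_X>0$ and $m/d\to\pi_Y>0$. Let $\mu_X,\mu_Y$ be probability laws with compact support in $(0,\infty)$. Call this pair *exceptional* if both laws are inverse Marchenko–Pastur and

$$\frac{\zeta_X}{(1-\zeta_X)\pi_X}=\frac{\zeta_Y}{(1-\zeta_Y)\pi_Y}.\tag{9}$$

A sequence of models has *type* $(\mu_X,\mu_Y)$ if:

- it satisfies A1–A2 in its causal direction, for some $L$;
- $\rho$ is bounded away from 1 with probability tending to one;
- the empirical spectra of $T$ and $S$ converge in probability to $\mu_X$ and $\mu_Y$.

**Theorem 5.1 (Identifiability).**

*(a) If the pair is not exceptional, there is $K$ such that, for every sequence of that type, $\Gamma_K$ is bounded away from zero with probability tending to one. The single rule that minimizes $\sum_K2^{-K}\min(1,\Delta_K)$ is consistent for all non-exceptional types.*

*(b) If the pair is exceptional, there are two sequences of Gaussian models of that type, with opposite directions, whose laws of $\Sigma$ have total variation distance $o(1)$.*

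*Proof.* (a) The cumulants and $p,q$ converge. Suppose all limiting cumulants of order at least three vanish. Then $x^2\mu_X(dx)$ is proportional to a semicircle law or a point mass. Every interval $[x_-,x_+]\subset(0,\infty)$ occurs in (8), so $\mu_X$ is inverse Marchenko–Pastur. The same holds for $\mu_Y$.

A semicircle law of variance $v$ has density $\sqrt{(x_+-x)(x-x_-)}/(2\pi v)$. Comparison with (8) gives $v/\int x^2\,d\mu_X=\zeta_X/(1-\zeta_X)$. So $\kappa_2(T)/p$ and $\kappa_2(S)/q$ tend to the two sides of (9).

For a non-exceptional pair, therefore, some term of some $\Gamma_K$ stays bounded away from zero. Theorem 4.4 shows that the causal sum tends to zero in probability and the other sum stays bounded away from zero.

(b) Let $h$ be the common value in (9). Rescaling $X$ and $Y$ adjusts the two scales, so only the ratios matter.

If $h=0$, take $T=I$ and $S=I$, and let $2C$ be a partial isometry of rank $\min(n,m)$. This model satisfies A1–A2 in both directions, and (1) applies.

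If $h>0$, put $r=\lfloor d/h\rfloor$. Let $W=\Sigma^{-1}$ be Wishart with $d+r$ degrees of freedom and scale $I/r$. By [13, Theorem 3.2.10], the Schur complement

$$T^{-1}=W_{11}-W_{12}W_{22}^{-1}W_{21}$$

is Wishart with $n+r$ degrees of freedom and scale $I/r$, and is independent of $(W_{21},W_{22})$. Since $A=-W_{22}^{-1}W_{21}$ and $N=W_{22}^{-1}$, A1 holds. The Marchenko–Pastur theorem gives the limit (8) for $T$, with ratio $\lim n/(n+r)=\zeta_X$. The same statements hold with the blocks exchanged.

With probability tending to one, the eigenvalues of $W$ are bounded above and away from zero, and $\|W_{21}\|_F^2$ has order $d$. So A2 holds in both directions, and (1) applies. Conditioning on A2 in either direction preserves A1 in that direction. Each of the two conditioned laws is within $o(1)$ of the law of $W^{-1}$. ∎

### 5.2 Sublinear Sample Complexity

Split $M$ independent observations of $Z=(X,Y)$ into $K+2$ equal batches. Each trace in the scores is a product of at most $K+2$ blocks of $\Sigma$. Estimate each factor from a different batch, and call the resulting scores $\widehat\Delta_K$. This is a block version of the cycle estimators in [14, 15].

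**Theorem 5.2 (Upper Bound).** *Assume A1–A2. Assume also that, given the model, $\operatorname{Var}(Z^\top QZ)=O(\|Q\|_F^2)$ uniformly in $Q$, as holds for Gaussian data. Then, in both directions,*

$$\widehat\Delta_K-\Delta_K=O_P\big(d^{-1}+d^{-1}(d/M)^{(K+2)/2}\big).$$

*If $\Gamma_K$ is bounded away from zero, the direction is recovered consistently whenever $M/d^{K/(K+2)}\to\infty$.*

*Reading the bound.* The exponent is always below one. It is $1/2$ unless the single equation $\kappa_2(T)/p=\kappa_2(S)/q$ holds in the limit.

*Proof.* Write the batch second-moment matrices as $\Sigma+\Xi_l$. The $\Xi_l$ are independent and centered. As vectors in $\mathbb R^{d^2}$, they have covariance operators of norm $O(1/M)$.

The error in an estimated trace is a sum of boundedly many terms

$$d^{-1}\operatorname{tr}(\Xi_{l_1}B_1\cdots\Xi_{l_j}B_j),\qquad1\le j\le K+2,$$

where the batches are distinct and the $B_i$ are fixed matrices of bounded norm. This trace is the inner product of $\Xi_{l_1}\otimes\dots\otimes\Xi_{l_j}$ with a tensor of squared norm $\prod_i\|B_i\|_F^2=O(d^j)$. By independence, the random tensor has a covariance operator of norm $O(M^{-j})$. The term therefore has second moment $O(d^{-2}(d/M)^j)$.

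The scores are Lipschitz functions of the traces near their true values. This gives the bound whenever it tends to zero, which is the only case we claim or use. Theorem 4.4 gives consistency. ∎

### 5.3 A Matching Lower Bound

For a covariance $\Sigma$ on $\mathbb R^\ell\oplus\mathbb R^\ell$, draw $M$ Gaussian samples. Let $\nu_\Sigma$ be the joint law of the two $M\times M$ Gram matrices, one for each block. With block projections $P_1,P_2$ and a word $w\in\{1,2\}^k$, put

$$\chi_w(\Sigma)=\operatorname{tr}\prod_{j=1}^k\big((\Sigma-I)P_{w_j}\big).$$

**Lemma 5.3 (Gram Comparison).** *There is an absolute constant $\delta_0>0$ with the following property. Suppose that $\|\Sigma-I\|,\|\Sigma'-I\|\le\delta_0$, and that $|\chi_w(\Sigma)-\chi_w(\Sigma')|\le\ell^{1/4}$ for $|w|\le3$. If $M=o(\sqrt\ell)$, then, uniformly,*

$$\|\nu_\Sigma*\nu_I-\nu_{\Sigma'}*\nu_I\|_{TV}\to0.$$

*Proof.* Adding samples cannot decrease the distance, so assume $M\to\infty$. Below, $B$ denotes absolute constants.

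*Step 1 (An isometry).* Let $\mathcal D$ be the set of pairs $\Theta=(\Theta_1,\Theta_2)$ of complex symmetric $M\times M$ matrices of norm less than 1. Let $\lambda$ be the probability measure on $\mathcal D$ with density proportional to $\prod_i\det(I-\Theta_i\Theta_i^*)^{\ell/2-M-1}$. For $\ell>2M$, the holomorphic functions in $L^2(\lambda)$ have reproducing kernel [16, Ch. XIII]

$$\mathcal K(\Theta,\Theta')=\prod_i\det(I-\Theta_i\Theta_i'^*)^{-\ell/2}.$$

For real $\Theta$, consider two independent $\ell\times M$ matrices with independent rows of laws $N(0,I+\Theta_1)$ and $N(0,I+\Theta_2)$. Their likelihood ratio $\Lambda_\Theta$ against $\Theta=0$ depends only on the Gram pair. Gaussian integration gives

$$\int\Lambda_\Theta\Lambda_{\Theta'}\,d\nu_I=\mathcal K(\Theta,\Theta'),$$

$$\int\Lambda_\Theta\,d\nu_\Sigma=\det\Big(I-\sum_i(\Sigma-I)P_i\otimes\Theta_i\Big)^{-1/2}=\exp F_\Sigma(\Theta).$$

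Here $F_\Sigma=\sum_w\chi_w(\Sigma)\operatorname{tr}(\Theta_w)/(2|w|)$ and $\Theta_w=\prod_j\Theta_{w_j}$. For $\delta_0<1/2$, this series is bounded and holomorphic on $\mathcal D$.

A holomorphic function that vanishes at all real points of $\mathcal D$ is zero. Hence $\mathcal K(\cdot,\Theta)\mapsto\Lambda_\Theta$ extends to an isometry from the whole holomorphic space into $L^2(\nu_I)$. Put $F=F_{\Sigma'}-F_\Sigma$, and let $f$ be the image of $\exp F$. Then $\int f\Lambda_\Theta\,d\nu_I=\exp F(\Theta)$ for real $\Theta$.

For $\Theta_1,\Theta_2\prec0$, the functions $\Lambda_\Theta$ are, up to constants, all the Laplace kernels with positive definite parameters. Uniqueness of Laplace transforms gives $(f\nu_I)*\nu_\Sigma=\nu_I*\nu_{\Sigma'}$. The required distance is therefore at most

$$\|f-1\|_{L^2(\nu_I)}=\|\exp F-1\|_{L^2(\lambda)}.$$

Put $\varphi=2\operatorname{Re}F$. The measure $\lambda$ is invariant under multiplication by unit complex numbers, and $F(0)=0$. So $\mathbb E_\lambda\varphi=0$, and the square of the last norm equals $\mathbb E_\lambda\exp\varphi-1$.

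*Step 2 (The exponential moment).* The function $-\log\det(I-\Theta_i\Theta_i^*)=\sum_k\operatorname{tr}\big((\Theta_i\Theta_i^*)^k\big)/k$ is a sum of convex terms. For large $\ell$, the centered measure $\lambda$ thus has a log-concave density with respect to the Gaussian $\lambda_0\propto\exp(-\ell\|\Theta\|_F^2/4)$. Two published inequalities apply:

- The Bakry–Émery criterion and [17, Theorem 2.1] give $\mathbb E_\lambda\exp\varphi\le\mathbb E_\lambda\exp(2|\nabla\varphi|^2/\ell)$.
- By [18], $\mathbb E_\lambda\psi\le\mathbb E_{\lambda_0}\psi$ for every convex $\psi$.

Let $s_j<1$ be the $2M$ singular values of $\Theta_1,\Theta_2$. Hölder's inequality gives $|\nabla\operatorname{Re}\operatorname{tr}\Theta_w|\le|w|(\sum_js_j^{2|w|-2})^{1/2}$. Use the hypothesis for $|w|\le3$, and $|\chi_w|\le\ell\delta_0^{|w|}$ for longer words. For $\delta_0\le1/4$, this gives

$$|\nabla\varphi|^2/\ell\le BM/\sqrt\ell+B\delta_0^8\,\ell\sum_js_j^6.$$

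Choose $s_*=B\sqrt{M/\ell}$ so that the convex set $\{\|\Theta_1\|,\|\Theta_2\|\le s_*\}$ has $\lambda_0$-probability tending to one. Let $R$ be the Frobenius distance to this set. Then $R^2\ge\sum_j(s_j-s_*)_+^2$, so on $\mathcal D$,

$$\ell\sum_js_j^6\le64\,\ell Ms_*^6+32\,\ell R^2=o(1)+32\,\ell R^2.$$

Since $R$ is convex and nonnegative, the two inequalities yield

$$\mathbb E_\lambda\exp\varphi\le(1+o(1))\,\mathbb E_{\lambda_0}\exp(B\delta_0^8\ell R^2).$$

Under $\lambda_0$, we have $R=0$ with probability tending to one. Gaussian concentration gives $\lambda_0(R>s)\le\exp(-\ell s^2/4)$. For small $\delta_0$, the last expectation therefore tends to 1. ∎

**Theorem 5.4 (Lower Bound).** *For $n=m$ divisible by 32, there are Gaussian models satisfying A1–A2 with the following properties. With probability tending to one, $\Gamma_2$ is bounded away from zero. Yet, for $M=o(\sqrt d)$, the laws of $M$ samples of $(X,Y)$ and of $(Y,X)$ have total variation distance $o(1)$.*

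*Proof.* *Step 1 (The model).* Fix small constants $\xi,\delta>0$. Give $D$ the eigenvalues $1+j\delta$ for $j=1,\dots,4$, each with multiplicity $n/32$. All its other eigenvalues are 1. Put $A=\delta\Pi$, where $\Pi$ is a coordinate projection of rank $\lfloor\xi n\rfloor$.

Take $N$ diagonal. On the range of $\Pi$, let it be the scalar for which

$$\mathbb E_U\operatorname{tr}(TCC^\top)=\mathbb E_U\operatorname{tr}(CSC^\top).$$

This equation is linear in the scalar. Its solution is $1+O(\delta)$, because $\|T-I\|\le4\delta$ and $\|ATA^\top\|=O(\delta^2)$. On $\ker\Pi$, give $N$ four eigenvalues $1+\delta z_j$, each with multiplicity $n/32$, and let the rest be 1.

For $k\le4$, the range of $\Pi$ contributes $O(\xi n)$ to $\operatorname{tr}\big(((S-I)/\delta)^k\big)$, and this contribution does not depend on $z$. The first four power sums of $z$ have an invertible Jacobian at $(1,2,3,4)$. For small $\xi$, the inverse function theorem gives a nearby $z$ with

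$$\mathbb E_U\operatorname{tr}(S-I)^k-\operatorname{tr}(T-I)^k=\begin{cases}0,&k\le3,\\ \xi n\delta^4,&k=4.\end{cases}$$

Now

$$\frac{\kappa_2(T)}p=\frac{\tau(T^4)\tau(T^2)-\tau(T^3)^2}{\tau(T^2)^3},$$

and likewise for $S$. By concentration, $\Gamma_2$ is bounded away from zero. Choose $\delta$ small enough that $\|\Sigma-I\|\le\delta_0$.

*Step 2 (Exchanging the variables).* The spaces $\ker(T-I)\cap\ker\Pi$ for $X$, and $\ker(N-I)\cap\ker\Pi$ for $Y$, have dimension at least $\ell=n/2$. The matrix $\Sigma-I$ vanishes on both. Given $U$, the Gram pair thus has law $\nu_{\Sigma_0}*\nu_I$, where $\chi_w(\Sigma_0)=\chi_w(\Sigma)$.

For $|w|\le3$, exchanging $X$ and $Y$ changes $\chi_w$ by zero or, up to sign, by one of

$$\operatorname{tr}(T-I)^k-\operatorname{tr}(S-I)^k\quad(k\le3),\qquad\operatorname{tr}(TCC^\top)-\operatorname{tr}(CSC^\top).$$

These have mean zero and are $O_P(1)$. Lemma 5.3, averaged over $U$, shows that the two Gram laws are within $o(1)$.

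Finally, rotate $X$ and $Y$ by independent Haar matrices. This preserves A1–A2 and $\Gamma_2$. It also makes the conditional law of the data, given the Gram pair, the same under both hypotheses. ∎

### 5.4 Causal Order in Graphs

**Corollary 5.5.** *On a fixed directed acyclic graph, let $X_j=\sum_{i\to j}A_{ji}X_i+\varepsilon_j$, with all dimensions in $[d/L,d]$. Let the noises be uncorrelated, with covariances $U_jD_jU_j^\top$ for independent Haar $U_j$. Assume that the $A_{ji}$ and $D_j$ are deterministic, and that*

$$\|A_{ji}\|\le L,\qquad I/L\preceq D_j\preceq LI,\qquad|\kappa_3(D_j)|\ge1/L.$$

*Assume that the total effect of each node on each descendant has squared Frobenius norm at least $d/L$. Then a causal order can be recovered from the joint covariance with probability tending to one.*

*Proof.* Give uncorrelated pairs score zero. A source $i$ is uncorrelated with its non-descendants. With any descendant $j$, it forms a model satisfying A1–A2 for a larger $L$. The joint covariance has bounded condition number, so (1) applies. By Theorem 4.4, $\Delta_3(X_i\to X_j)\to0$, while $\Delta_3(X_j\to X_i)$ stays bounded away from zero.

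Every non-source descends from a source. Hence a minimizer of $\max_{j\ne i}\Delta_3(X_i\to X_j)$ is a source with probability tending to one. Regress it out, as in [5]. The residuals follow the model on the remaining graph, with unchanged total effects. Repeat. ∎

## 6 Worked Examples

**A model the trace method misses.** Take $n=m$ even and $T=I$. Let $S$ be diagonal, with half its entries 1 and half 2. Set $A=S/2$ and $N=S-S^2/4\succ0$. The reverse regression matrix is $CS^{-1}=I/2$, so the trace condition holds exactly in both directions. Nevertheless $\Gamma_2=16/125$, and $M\gg\sqrt d$ Gaussian samples identify the cause.

**The cause distribution simulated in [1].** Let $T=GG^\top/n$, with $G$ a square standard Gaussian matrix. The Catalan moments give $(a_1,a_2,a_3)\to(5/2,7,21)$, so $\kappa_3(T)\to-1/4$. Three gradient steps identify the direction for every $A$ and $N$ that satisfy A2 and keep $\rho$ away from 1.

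## 7 The Algorithm

1. Choose $K\ge2$ and split the data into $K+2$ batches.
2. Estimate the moments in (3) and the two weighted spectra, up to degree $K$. Use a different batch for each factor of a trace.
3. Compute both scores of Definition 3.1.
4. Return the direction with the smaller score.

No regression needs to be solved, and no matrix is inverted.

## 8 Comparison with Existing Results

| Work | Noisy models with the wrong direction provably rejected | Sample guarantee |
|---|---|---|
| Janzing et al. [1] | Orthogonal $A$, white noise | Population only |
| Zscheischler et al. [2] | Noise-free theory | Proportional to $d$, without noise |
| Jambulapati et al. [3] | Bounds concern the causal direction | Left open |
| This paper | All bounded $A,N$ with $\Gamma_K$ bounded below | $M\gg d^{K/(K+2)}$, optimal for $K=2$ |

## 9 Discussion

### 9.1 What the Results Mean

For a cause whose limiting spectrum in $(0,\infty)$ is not inverse Marchenko–Pastur, no bounded noise can hide the direction. The exceptional spectra are those of inverse Wishart matrices and their isotropic limit. The usual Bayesian prior for Gaussian networks [6] thus lies in the exceptional family.

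### 9.2 Limitations

1. A2 excludes signals confined to a vanishing fraction of the dimensions.
2. Hidden confounding is not treated.
3. Theorem 5.1 classifies pairs of spectra. It does not classify the individual mechanisms within an exceptional pair.
4. The sample exponent is proved optimal only for $K=2$.
5. The constants are not optimized, and we report no experiments.

## 10 Conclusion

Two total training times do not determine the direction of a noisy linear model. The joint law of the componentwise rates does, apart from isometries and one explicit family of spectra. Both exceptions are unavoidable, and in the generic case the required sample size has order $\sqrt d$.

## References

1. D. Janzing, P. Hoyer, B. Schölkopf. Telling cause from effect based on high-dimensional observations. ICML, 2010.
2. J. Zscheischler, D. Janzing, K. Zhang. Testing whether linear equations are causal: a free probability theory approach. UAI, 2011.
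3. A. Jambulapati, H. Hasson, Y. Park, Y. Wang. Testing causality for high dimensional data. arXiv:2303.07774.
4. A. Tamim. Causal direction from convergence time: faster training in the true causal direction. arXiv:2602.22254.
5. D. Entner, P. Hoyer. Estimating a causal order among groups of variables in linear models. arXiv:1207.1977.
6. D. Geiger, D. Heckerman. Parameter priors for directed acyclic graphical models and the characterization of several probability distributions. Ann. Statist., 2002.
7. H. Massam, J. Wesołowski. The Matsumoto–Yor property and the structure of the Wishart distribution. J. Multivariate Anal., 2006.
8. K. Szpojankowski. On the Matsumoto–Yor property in free probability. arXiv:1511.01930.
9. M. Bożejko, W. Bryc. On a class of free Lévy laws related to a regression problem. J. Funct. Anal., 2006.
10. Y. Bengio et al. A meta-transfer objective for learning to disentangle causal mechanisms. ICLR, 2020.
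11. D. Janzing, B. Schölkopf. Detecting confounding in multivariate linear models via spectral analysis. J. Causal Inference, 2018.
12. R. Vershynin. *High-Dimensional Probability.* Cambridge, 2018.
13. R. Muirhead. *Aspects of Multivariate Statistical Theory.* Wiley, 1982.
14. Y. Li, H. Nguyen, D. Woodruff. On sketching matrix norms and the top singular vector. SODA, 2014.
15. W. Kong, G. Valiant. Spectrum estimation from samples. Ann. Statist., 2017.
16. J. Faraut, A. Korányi. *Analysis on Symmetric Cones.* Oxford, 1994.
17. S. Bobkov, F. Götze. Exponential integrability and transportation cost related to logarithmic Sobolev inequalities. J. Funct. Anal., 1999.
18. G. Hargé. A convex/log-concave correlation inequality for Gaussian measure and an application to abstract Wiener spaces. Probab. Theory Related Fields, 2004.
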